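# On the Nuclear Norm Bound for Common Information over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Makur, Wornell, and Zheng showed that near independence, with the marginals fixed, Wyner's common information is to first order at most the nuclear norm of the canonical dependence matrix. We determine how far this bound extends to large alphabets. Among distributions on $K$ letters with nuclear norm at most $\epsilon\le1$, the largest common information is $\Theta(\epsilon+\epsilon^2\log K)$, with absolute constants. Distributions with transitive symmetry exhibit a sharp threshold: their common information is at most $8$ nats when the nuclear norm is at most $1$, but for every $\delta>0$ it can be of order $\log K$ when the nuclear norm is at most $1+\delta$. For general distributions, a bounded nuclear norm is compatible with common information $(1-\delta)\log K$. The upper bounds come from an inequality that holds for every finite joint distribution and contains the local bound. The matching examples are built from forbidden intersections.

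## I. Introduction

The dependence between two variables over large alphabets is commonly summarized in one of two ways. The first, going back to Hirschfeld [4], uses the singular values of the normalized joint probability matrix. The second uses a latent variable that makes the pair conditionally independent. The least information such a variable can carry about the pair is Wyner's common information $C(X,Y)$ [5]. The first summary needs only linear algebra, while the second is NP-hard to compute [6], so it is useful to know what the first implies about the second.

Huang, Makur, Wornell, and Zheng [1, Section V-F] gave a local answer. With $\nu$ denoting the nuclear norm of the canonical dependence matrix (CDM), they proved that

$$C(X,Y)\le \nu+o(\nu) \tag{1}$$

as $\nu\to0$ with the marginals fixed. They also showed that the right-hand side is exact for latent variables that perturb the marginals only slightly; see also [2], [3]. Their construction is guaranteed to produce valid distributions only when $\nu$ is at most the smallest marginal probability, which on $K$ letters is at most $1/K$. For Gaussian vectors, the canonical correlations determine $C(X,Y)$ exactly [7], and [8], [9] survey the wider subject. For finite alphabets, we know of no earlier version of (1) that is uniform in the marginals, nor of an example ruling out a dimension-free one.

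In this paper we show that, for all $K\ge2$ and $0<\epsilon\le1$,

$$\sup\bigl\{C(X,Y)\colon\ \nu\le\epsilon,\ \min\{|\mathcal X|,|\mathcal Y|\}\le K\bigr\}=\Theta\bigl(\epsilon+\epsilon^2\log K\bigr). \tag{2}$$

Thus, up to a constant factor, the range of (1) can be extended from $\nu\lesssim1/K$ to $\nu\lesssim1/\log K$, and no further. The development is organized as follows.

*Section II:* We recall the modal decomposition and introduce the leverage of a symbol, which measures its share of the nuclear norm.

*Section III:* We bound the common information of an arbitrary finite pair by the sum of $\nu$, a truncated third moment of the leverages, and $\log K$ times the probability that the product of the two leverages exceeds one.

*Section IV:* We construct distributions with bounded nuclear norm and common information of order $\log K$. They establish the threshold at $\nu=1$, and show that both the cutoff and the coefficient in the last term of our bound are optimal.

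*Section V:* We pass these distributions through erasure channels to obtain (2), and show that the leading constant in (1) is not uniform even over ternary alphabets.

Section VI lists questions that remain. The longer proofs are in the appendices.

## II. Modal Decompositions, Leverage, and Common Information

Let $P_{X,Y}$ be a distribution on finite alphabets $\mathcal X,\mathcal Y$ with positive marginals, and let $K\triangleq\min\{|\mathcal X|,|\mathcal Y|\}$. Logarithms are natural. We write $\mathbb E$ for expectation under $P_{X,Y}$ and $\mathbb E_0$ for expectation under $P_XP_Y$.

### A. Leverage

The CDM $\tilde{\mathbf B}$ has $(y,x)$th entry

$$\frac{P_{X,Y}(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}}.$$

Its singular values are $1\ge\sigma_1\ge\sigma_2\ge\cdots$, and $\nu\triangleq\sum_i\sigma_i$. The modal decomposition [1, Section II] provides zero-mean orthonormal features $f_i^*$ and $g_i^*$ such that, with $f\triangleq(\sqrt{\sigma_i}f_i^*)_i$ and $g\triangleq(\sqrt{\sigma_i}g_i^*)_i$,

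$$L(x,y)\triangleq\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}=1+\langle f(x),g(y)\rangle. \tag{3}$$

In particular,

$$\mathbb E\|f(X)\|^2=\mathbb E\|g(Y)\|^2=\nu,\qquad \mathbb E\langle f(X),g(Y)\rangle=\sum_i\sigma_i^2\le\min\{\nu,\nu^2\}. \tag{4}$$

**Definition 1 (Leverage).** The leverages of $x$ and $y$ are $s(x)\triangleq\|f(x)\|$ and $t(y)\triangleq\|g(y)\|$, and their product is $z(x,y)\triangleq s(x)t(y)$. The distribution is *flat* if $s$ and $t$ are constant, in which case $s\equiv t\equiv\sqrt\nu$.

The leverages do not depend on the choice of singular vectors, since

$$s(x)^2=\frac{\bigl[(\tilde{\mathbf B}^{\mathrm T}\tilde{\mathbf B})^{1/2}\bigr]_{x,x}}{P_X(x)}, \tag{5}$$

and similarly for $t$. By (5), a distribution is flat whenever it is invariant under a group that acts transitively on each alphabet.

With $\omega(u)\triangleq\min\{u^2,u^3\}$, our bound involves the quantities

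$$\ell\triangleq\mathbb E\,\omega(s(X))+\mathbb E\,\omega(t(Y)),\qquad \beta\triangleq\mathbb P\{z(X,Y)>1\}. \tag{6}$$

**Lemma 2.** *Every $P_{X,Y}$ satisfies*

$$\min\{\nu,\nu^{3/2}\}\le\ell\le2\nu,\qquad \beta\le\mathbb E\min\{1,z^3\}\le2\nu^2. \tag{7}$$

*Proof:* Assume $\nu>0$. The bound $\ell\le2\nu$ follows from (4). Since $s^4=\omega(s)\max\{s,s^2\}$, the Cauchy–Schwarz inequality gives $\nu^2\le(\sqrt\nu+\nu)\,\mathbb E\,\omega(s)$. Hence $\mathbb E\,\omega(s)\ge\frac12\min\{\nu,\nu^{3/2}\}$, and likewise for $t$. Finally, $L\le1+z$ and $(1+z)\min\{1,z^3\}\le2z^2$, while $\mathbb E_0z^2=\nu^2$. ∎

### B. Common Information

Wyner's common information is

$$C(X,Y)\triangleq\min_{W\colon X\leftrightarrow W\leftrightarrow Y}I(W;X,Y). \tag{8}$$

It is at most $\log K$, and every admissible $W$ satisfies

$$I(W;X,Y)=I(W;X)+I(W;Y)-I(X;Y). \tag{9}$$

The value of (8) is the same whether $W$ is finite or arbitrary. Indeed, $(P_{X,Y},H(X,Y|W))$ is an average of points of the compact set $\{(Q,H(Q))\colon Q\text{ a product distribution}\}$, so Carathéodory's theorem yields an equally good $W$ of bounded cardinality.

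A *rectangle* is a set $A\times B\subseteq\mathcal X\times\mathcal Y$. Given $W$, the pair is supported on a rectangle. This yields the following standard bound; see [10], [11] for more general dual bounds.

**Fact 3.** *If every rectangle in the support of $P_{X,Y}$ has at most $R$ elements, then $C(X,Y)\ge H(X,Y)-\log R$.*

For upper bounds we generate $W$ from the pair, as follows.

**Definition 4 (Decoupling Channel).** Let $M$ be a nonnegative function on a rectangle. A family of probability measures $Q_{x,y}$, with reference probability measure $Q_\circ$, *decouples* $M$ if there are nonnegative functions $\phi_x,\psi_y$ such that, for all $(x,y)$ in the rectangle,

$$M(x,y)\,Q_{x,y}(\mathrm dw)=\phi_x(w)\,\psi_y(w)\,Q_\circ(\mathrm dw). \tag{10}$$

Where $M(x,y)=0$ we take $Q_{x,y}=Q_\circ$.

Suppose a pair $(X',Y')$ has law proportional to $p(x)p'(y)M(x,y)$ for some nonnegative $p,p'$, and $W$ is drawn from $Q_{X',Y'}$. Then (10) gives $X'\leftrightarrow W\leftrightarrow Y'$. Moreover, as for any reference measure,

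$$I(W;X',Y')\le\mathbb E\,D(Q_{X',Y'}\|Q_\circ). \tag{11}$$

## III. A Global Nuclear Norm Bound

Our upper bound requires no assumption of weak dependence. Its proof appears in Appendix A-4.

**Proposition 5.** *Every joint distribution on finite alphabets satisfies*

$$C(X,Y)\le\nu+50\,\ell+\beta\log K. \tag{12}$$

The alphabet size enters (12) only through the pairs with $s(x)t(y)>1$. We have not tried to optimize the constant $50$.

**Corollary 6.** *Every joint distribution on finite alphabets satisfies*

$$C(X,Y)\le101\,\nu+2\nu^2\log K. \tag{13}$$

*If all marginal probabilities are at least $p_0$ and $\sigma_1\le p_0$, then also*

$$C(X,Y)\le\nu\bigl(1+100\sqrt{\sigma_1/p_0}\bigr).$$

*Proof:* The first bound follows from (7). For the second, (5) gives $s^2,t^2\le\sigma_1/p_0\le1$, so $\beta=0$ and $\ell\le2\nu\sqrt{\sigma_1/p_0}$. ∎

The second bound recovers (1) with an explicit remainder. In the rest of this section we describe the channels behind Proposition 5.

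### A. A Gaussian Channel with a Random Scale

If $\log L(x,y)=\langle F(x),G(y)\rangle$, then observing $F(X)+G(Y)$ in standard Gaussian noise decouples $L$. Such vectors can be obtained by expanding the logarithm in tensor powers, a device familiar from Krivine's work on Grothendieck's inequality [12]. The expansion, however, needs both $f(x)$ and $g(y)$ to lie in the open unit ball.

We therefore reveal a random scale $\tau$ with $s(x)<\tau<1/t(y)$, and use $f/\tau$ and $\tau g$ in the nonlinear terms. The law of $\tau$ is chosen so that it decouples $(1-z^3)_+$, where $u_+\triangleq\max\{u,0\}$. This leads to the following lemma, proved in Appendix A-1.

**Lemma 7.** *The function $(1-z^3)_+L$ is decoupled by a channel that satisfies, whenever $z(x,y)<1$,*

$$(1-z^3)\,D(Q_{x,y}\|Q_\circ)\le\tfrac12\|f+g\|^2+4\omega(s)+4\omega(t)+7z^3. \tag{14}$$

The leading coordinates of this channel are noisy versions of $\sqrt{\sigma_i}\,(f_i^*(X)+g_i^*(Y))$. Up to scale, these are the statistics shown in [1] to be locally sufficient for the common variable.

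### B. A Hyperplane Channel

The remaining mass on $\{z\le1\}$ requires a channel that works up to the boundary $z=1$. One could be derived from Regev and Toner's exact simulation of quantum correlations with bounded communication [13]. Appendix A-2 gives a short direct construction.

**Lemma 8.** *On any rectangle where $z\le1$, the function $L$ is decoupled by a channel with $L(x,y)\,D(Q_{x,y}\|Q_\circ)\le8$.*

To apply Lemma 8, we cut $\{z\le1\}$ into rectangles by repeated bisection, in the spirit of the dyadic decompositions of [14]. The details are in Appendix A-3.

**Lemma 9.** *The set $\{z\le1\}$ can be partitioned into rectangles, each assigned a depth $d\in\{0,1,\dots\}$, so that for every $d$:*

1. *at most $2^d$ rectangles have depth $d$; and*
2. *the rectangles of depth at least $d$ have total $P_XP_Y$-probability at most $2^{-d}$.*

## IV. Bounded Nuclear Norm and Large Common Information

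We now show that the last term of (12) is needed. The one substantial external result we use is the two-family forbidden intersection theorem of Frankl and Rödl [15]. We state it with the explicit exponent of Dodos and Karamanlis [16, Theorem 1.1], specialized to the uniform measure.

**Lemma 10 (Forbidden Intersections).** *Let $0\le j\le n/2$ be an integer. Let $A,B$ be families of subsets of $\{1,\dots,n\}$ such that $|x\cap y|\ne j$ for all $x\in A$ and $y\in B$. Then*

$$|A|\,|B|\le2\cdot4^n\exp\Bigl\{-\frac{2\min\{j,\,n/2-j\}^2}{58^2\,n}\Bigr\}.$$

### A. The Threshold at Unit Nuclear Norm

Fix an even integer $m\ge2$, and let $n$ be a multiple of $4m$. Let both alphabets consist of the $N=\binom n{n/2}$ subsets of $\{1,\dots,n\}$ of size $n/2$. Define

$$\rho(x,y)\triangleq\frac4n|x\cap y|-1,$$

which is the normalized inner product of the $\pm1$ indicator vectors of $x$ and $y$. With $\rho_0\triangleq1-1/m$, let

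$$q_m(\rho)\triangleq1-\frac m{m-1}\,\frac\rho{\rho_0}+\frac1{m-1}\Bigl(\frac\rho{\rho_0}\Bigr)^m. \tag{15}$$

This polynomial is convex and has $q_m(\rho_0)=q_m'(\rho_0)=0$, so it is nonnegative. Our example is

$$P_{X,Y}(x,y)\propto q_m(\rho(x,y)). \tag{16}$$

For $m=2$, this is simply $P_{X,Y}(x,y)\propto(|x\cap y|-3n/8)^2$. The following properties are verified in Appendix B-1.

**Lemma 11.** *The distribution (16) is flat, has uniform marginals, and satisfies*

$$\nu\le1+\frac7{m-1},\qquad I(X;Y)\le\frac{64}{n-1}.$$

*Let $\kappa_m\triangleq1/(8\cdot58^2m^2)$. For all sufficiently large $n$, every rectangle in the support has at most $N^{2-\kappa_m}$ elements, and $C(X,Y)\ge\frac12\kappa_m\log N$.*

Together with Section III, this locates the threshold exactly.

**Proposition 12.**

1. *Every flat distribution with $\nu\le1$ satisfies $C(X,Y)\le\min\{8,\ \nu+100\,\nu^{3/2}\}$.*
2. *There is an absolute constant $c>0$ such that, for every $0<\delta\le1$, some sequence of flat distributions with $K\to\infty$ satisfies*
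$$\nu\le1+\delta,\qquad I(X;Y)=O(1/\log K),\qquad C(X,Y)\ge c\,\delta^2\log K.$$

*Proof:* In the first case $z\equiv\nu\le1$. Lemma 8 then applies to all of $\mathcal X\times\mathcal Y$, and (11) gives $C(X,Y)\le8$. The other bound is (12) with $\beta=0$ and $\ell=2\nu^{3/2}$. For the second part, apply Lemma 11 with the least even $m\ge1+7/\delta$, which satisfies $m\le10/\delta$. ∎

Forbidden intersections have been used to build integrality gaps for semidefinite programs [17], and to show that exact classical simulation of entanglement is expensive [19]. Polynomials of the form (15) appear in Charikar's gap construction for vertex cover [18]. Braun and Pokutta [20] bounded the common information of unique disjointness matrices, which include other squared intersection kernels, in their study of nonnegative rank. Here these ideas serve to separate common information from the nuclear norm, at the smallest value of the norm for which a flat example can exist.

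### B. Nearly Maximal Common Information

A larger, but still constant, nuclear norm permits almost the largest possible common information. We obtain this by sampling from a fixed power of (16), following the randomized graph products of [21], [22]. The proof appears in Appendix B-2.

**Proposition 13.** *For every $0<\delta<1$, there is a sequence of distributions with $K\to\infty$ such that*

$$\nu\le e^{O(1/\delta)}\qquad\text{and}\qquad C(X,Y)\ge(1-\delta)\log K.$$

For these distributions, the trivial choice $W=X$ is optimal to within a factor $1-\delta$. They may be contrasted with Boolean matrices, for which a bounded normalized nuclear norm forces a constant submatrix of linear size [23].

**Corollary 14.** *Suppose that for some nondecreasing $\Psi\colon[0,\infty)\to[0,\infty)$ and constants $\theta,\zeta\ge0$, every finite joint distribution satisfies*

$$C(X,Y)\le\Psi(\nu)+\theta\,\mathbb P\{z(X,Y)>\zeta\}\log K.$$

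*Then $\zeta\le1$ and $\theta\ge1$. Conversely, the inequality holds with $\zeta=\theta=1$ and $\Psi(\nu)=101\nu$.*

*Proof:* If $\zeta>1$, use the second part of Proposition 12 with $1+\delta\le\zeta$. Then $z\equiv\nu\le\zeta$, so the right-hand side stays bounded while the left-hand side does not. If $\theta<1$, use Proposition 13 with $\delta<1-\theta$. The converse follows from (12) and (7). ∎

## V. The Worst Case under Weak Dependence

### A. Erasures

Given a pair $(X_0,Y_0)$ and $0<\alpha\le1$, its *$\alpha$-thinning* is obtained by keeping each variable independently with probability $\alpha$, and otherwise replacing it with an erasure symbol.

**Lemma 15.** *If $(X_0,Y_0)$ has nuclear norm $\nu_0$, then its $\alpha$-thinning $(X,Y)$ satisfies $\nu=\alpha\nu_0$ and $C(X,Y)\ge\alpha^2C(X_0,Y_0)$.*

*Proof:* The ratio $L$ is unchanged on unerased pairs and equals $1$ on all other pairs. Hence the features $f_i^*/\sqrt\alpha$ and $g_i^*/\sqrt\alpha$, extended by zero, form a modal decomposition with singular values $\alpha\sigma_i$.

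Next, let $W$ be admissible for $(X,Y)$, and let $E$ indicate that neither variable is erased. The event $E=1$ is a rectangle, so conditioning on it preserves the Markov chain. It also restores the law of $(X_0,Y_0)$. Since $E$ is a function of $(X,Y)$,

$$I(W;X,Y)\ge I(W;X,Y|E)\ge\alpha^2I(W;X,Y|E=1)\ge\alpha^2C(X_0,Y_0).\qquad∎$$

Two small examples address the first two terms of (12).

**Example 1.** Let $X,Y$ be uniform on $\{\pm1\}$ with $\mathbb E[XY]=\epsilon$, so that $\nu=\epsilon$ and $\ell=2\epsilon^{3/2}$. For any admissible $W$, Pinsker's inequality gives

$$\epsilon=\mathbb E\bigl[\mathbb E[X|W]\,\mathbb E[Y|W]\bigr]\le\tfrac12\mathbb E\bigl[\mathbb E[X|W]^2+\mathbb E[Y|W]^2\bigr]\le I(W;X)+I(W;Y).$$

Hence $C(X,Y)\ge\epsilon/2$. By (9) and $I(X;Y)\le\epsilon^2$, also $C(X,Y)\ge\epsilon-\epsilon^2$, in agreement with Wyner's exact formula [5]. The coefficient of $\nu$ in (12) therefore cannot be reduced.

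**Example 2.** Let $(X,Y)$ be the $\epsilon$-thinning of two identical uniform signs, with $\epsilon\le2/3$. Then $K=3$, $\nu=\sigma_1=\epsilon$, and $I(X;Y)=\epsilon^2\log2$. All leverages are $0$ or $1$, so $\beta=0$.

Let $W$ be finite and admissible, and let $u=\pm1$. Since $P_{X,Y}(u,-u)=0$, the laws $P_{W|X=u}$ and $P_{W|Y=-u}$ have disjoint supports. The $P_W$-probabilities of these supports have product at most $1/4$, so

$$D(P_{W|X=u}\|P_W)+D(P_{W|Y=-u}\|P_W)\ge\log4.$$

Summing over $u$ with weights $\epsilon/2$ and using (9), we obtain

$$C(X,Y)\ge(2\epsilon-\epsilon^2)\log2.$$

Because $2\log2>1$, the term involving $\ell$ in (12) cannot be replaced by one that is uniformly $o(\nu)$. In this example $\sigma_1=2p_0$, so the scale $p_0$ in Corollary 6 is also the correct one.

### B. The Extremal Order

Let $C^*(\epsilon,K)$ denote the supremum in (2). The following is our main result; its proof appears in Appendix C.

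**Proposition 16.** *There is an absolute constant $c>0$ such that, for all $K\ge2$ and $0<\epsilon\le1$,*

$$c\,(\epsilon+\epsilon^2\log K)\le C^*(\epsilon,K)\le101\,\epsilon+2\epsilon^2\log K. \tag{17}$$

*The lower bound is attained by a distribution whose marginals are both uniform on $K$ letters.*

In particular, no fixed positive bound on the nuclear norm, however small, bounds the common information over all alphabets.

The lower bound also holds among strictly positive distributions. Mixing in a small multiple of $P_XP_Y$ preserves the marginals and does not increase $\nu$. Moreover, $C$ is lower semicontinuous, by compactness and the cardinality bound on $W$.

## VI. Concluding Remarks

The nuclear norm controls common information well outside the regime in which (1) was derived, and (17) gives the exact order of that control. The control is one-sided. For instance, let $Y$ equal a uniform $X$ with probability $\alpha$, and be independent and uniform otherwise. Then $\nu=\alpha(K-1)$, whereas revealing the symbol exactly when it is copied shows that $C(X,Y)\le2\alpha\log K$.

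Two quantitative questions remain. The first is the least $c_1$ for which $C(X,Y)\le c_1\nu+O(\nu^2\log K)$ always holds, which we have placed between $2\log2$ and $101$. The second is the true dependence on $\delta$ in Proposition 12, for which we have only the lower bound of order $\delta^2$.

## Appendix A: Proofs for Section III

### A-1. Proof of Lemma 7

Let $\lambda$ be the probability measure on $(0,\infty)$ with density $3\tau^2/(1+\tau^3)^2$. It is invariant under $\tau\mapsto1/\tau$. When $z<1$, with the convention $1/0=\infty$,

$$\lambda\bigl((s,1/t)\bigr)=\frac1{1+s^3}-\frac{t^3}{1+t^3}=\frac{1-z^3}{(1+s^3)(1+t^3)}. \tag{18}$$

For $\tau>s(x)$ and for $\tau<1/t(y)$, respectively, define the square-summable sequences

$$F_\tau(x)\triangleq f(x)\oplus\bigoplus_{k\ge2}\frac{(f(x)/\tau)^{\otimes k}}{\sqrt k},\qquad G_\tau(y)\triangleq g(y)\oplus\bigoplus_{k\ge2}\frac{(-1)^{k-1}(\tau g(y))^{\otimes k}}{\sqrt k}.$$

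When both are defined, $|\langle f,g\rangle|\le z<1$, and so

$$\langle F_\tau(x),G_\tau(y)\rangle=\sum_{k\ge1}\frac{(-1)^{k-1}}k\langle f,g\rangle^k=\log L(x,y). \tag{19}$$

Let $\gamma$ be the law of a sequence of independent standard Gaussians. Its translate by a square-summable $h$ has density $e_h(\xi)\triangleq\exp\{\langle\xi,h\rangle-\|h\|^2/2\}$ with respect to $\gamma$, and divergence $\|h\|^2/2$ from $\gamma$.

Take $Q_\circ=\lambda\otimes\gamma$. Under $Q_{x,y}$, draw $\tau$ from $\lambda$ conditioned on $(s,1/t)$, and then draw $\xi$ from the translate of $\gamma$ by $F_\tau(x)+G_\tau(y)$. Since $e_{F+G}=e_F\,e_G\exp\{-\langle F,G\rangle\}$, (18) and (19) give

$$(1-z^3)_+\,L\,\frac{\mathrm dQ_{x,y}}{\mathrm dQ_\circ}=\Bigl[(1+s^3)\,\mathbf 1_{\tau>s}\,e_{F_\tau(x)}(\xi)\Bigr]\Bigl[(1+t^3)\,\mathbf 1_{\tau<1/t}\,e_{G_\tau(y)}(\xi)\Bigr].$$

Both sides vanish when $z\ge1$, so (10) holds on all of $\mathcal X\times\mathcal Y$.

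We next bound the divergence. Writing $\mathbb E_\tau$ for expectation over $\tau$ given $(x,y)$, we have

$$\begin{aligned}D(Q_{x,y}\|Q_\circ)&=\log\frac{(1+s^3)(1+t^3)}{1-z^3}+\tfrac12\mathbb E_\tau\|F_\tau+G_\tau\|^2\\&\le\log\frac{(1+s^3)(1+t^3)}{1-z^3}+\tfrac12\|f+g\|^2+\sum_{k\ge2}\frac{\mathbb E_\tau\bigl[(s/\tau)^{2k}+(t\tau)^{2k}\bigr]}k.\end{aligned} \tag{20}$$

For $k\ge2$,

$$\begin{aligned}(1-z^3)\,\mathbb E_\tau(s/\tau)^{2k}&=(1+s^3)(1+t^3)\int_s^{1/t}\Bigl(\frac s\tau\Bigr)^{2k}\frac{3\tau^2}{(1+\tau^3)^2}\,\mathrm d\tau\\&\le3(1+t^3)\int_s^\infty\Bigl(\frac s\tau\Bigr)^{2k}\min\{\tau,\tau^2\}\,\mathrm d\tau\\&\le\frac{3(1+t^3)\,\omega(s)}{2k-3}\ \le\ \frac{3(\omega(s)+z^3)}{k-1}.\end{aligned} \tag{21}$$

The first inequality uses $1+s^3\le1+\tau^3$ and $\tau^2/(1+\tau^3)\le\min\{\tau,\tau^2\}$. By the symmetry of $\lambda$, the same bound holds for $(t\tau)^{2k}$, with $\omega(t)$ in place of $\omega(s)$.

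Finally, we have the elementary relations

$$\sum_{k\ge2}\frac1{k(k-1)}=1,\qquad(1-z^3)\log\frac1{1-z^3}\le z^3,\qquad\log(1+u^3)\le\omega(u),$$

where the last uses $e^{u^2}\ge1+u^2+u^4/2\ge1+u^3$. Multiplying (20) by $1-z^3$ and applying these relations with (21) yields (14). ∎

### A-2. Proof of Lemma 8

Let the rectangle be $A\times B$, and let $\bar s\triangleq\max_{x\in A}s(x)$. If $\bar s=0$, then $L\equiv1$ on the rectangle and a constant channel suffices. Otherwise,

$$u_x\triangleq\Bigl(f(x)/\bar s,\ \sqrt{1-s(x)^2/\bar s^2},\ 0\Bigr),\qquad v_y\triangleq\Bigl(\bar s\,g(y),\ 0,\ \sqrt{1-\bar s^2t(y)^2}\Bigr)$$

are unit vectors with $L=1+\langle u_x,v_y\rangle$.

Let $T$ be a sum of independent Bernoulli variables, two with mean $(2k-1)^{-2}$ for each $k\ge1$. Then $\mathbb ET=\pi^2/4$, and Euler's product for the cosine gives

$$\mathbb E(1-p^2)^T=\prod_{k\ge1}\Bigl(1-\frac{p^2}{(2k-1)^2}\Bigr)^2=\frac{1+\cos\pi p}2,\qquad0\le p\le1. \tag{22}$$

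Let $\Omega$ consist of $T$ together with $T$ pairs of independent standard Gaussian vectors. For a unit vector $u$, let $b_\Omega(u)\in\{\pm1\}^{2T}$ list the signs of its inner products with these vectors. Call two such strings *compatible* if they agree in at least one position of every pair.

A single sign differs between $u_x$ and $v_y$ with probability $p=\arccos\langle u_x,v_y\rangle/\pi$. By (22), $b_\Omega(u_x)$ and $b_\Omega(v_y)$ are therefore compatible with probability exactly $L(x,y)/2$.

For $L(x,y)>0$, let $Q_{x,y}$ be the law of $(\Omega,b_\Omega(u_x))$ conditioned on compatibility. Let $Q_\circ$ be the law of $(\Omega,b)$, with $b$ uniform on $\{\pm1\}^{2T}$ given $\Omega$. Then

$$L\,\frac{\mathrm dQ_{x,y}}{\mathrm dQ_\circ}=2\cdot4^T\,\mathbf 1\{b=b_\Omega(u_x)\}\cdot\mathbf 1\{b\text{ is compatible with }b_\Omega(v_y)\}.$$

When $L=0$, the right-hand side integrates to zero and so vanishes almost everywhere. Thus (10) holds. Moreover,

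$$L\,D(Q_{x,y}\|Q_\circ)\le L\log\frac2L+2\,(\mathbb ET)\log4\le\frac2e+\pi^2\log2<8.\qquad∎$$

### A-3. Proof of Lemma 9

We process cells recursively, starting with $\mathcal X\times\mathcal Y$ at depth $0$. Given a nonempty cell $A\times B$ of depth $d$, order $A$ by nondecreasing $s$. Choose $x_0\in A$ so that the sets $A_-$ and $A_+$ of elements before and after it each have probability at most $P_X(A)/2$. Let

$$B_+\triangleq\{y\in B\colon s(x_0)t(y)\le1\},\qquad B_-\triangleq B\setminus B_+.$$

The rectangle $(A_-\cup\{x_0\})\times B_+$ lies in $\{z\le1\}$; we output it with depth $d$. The rectangle $(A_+\cup\{x_0\})\times B_-$ is disjoint from $\{z\le1\}$; we discard it. What remains is $A_-\times B_-$ and $A_+\times B_+$, which become cells of depth $d+1$. Their total product probability is at most half that of $A\times B$.

The process terminates because $|A|$ decreases. There are at most $2^d$ cells of depth $d$, with total probability at most $2^{-d}$, and they contain every output rectangle of depth at least $d$. ∎

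### A-4. Proof of Proposition 5

Given $(X,Y)$, draw $J\in\{1,2,3\}$ with probabilities

$$(1-z^3)_+,\qquad z^3\,\mathbf 1_{z\le1},\qquad\mathbf 1_{z>1},$$

respectively, and let $\eta\triangleq\mathbb P\{J\ne1\}$. By (4) and Lemma 2,

$$\eta\le\eta^{3/4}\le\min\{1,2\nu^2\}^{3/4}\le1.7\,\ell,\qquad\sum_i\sigma_i^2\le\ell,\qquad\min\{1,\nu^2\}\le\ell. \tag{23}$$

We take $W=(J,W_J)$, where each $W_j$ makes $X$ and $Y$ conditionally independent given $J=j$. With $I_j\triangleq\mathbb P\{J=j\}\,I(W_j;X,Y|J=j)$,

$$C(X,Y)\le H(J)+I_1+I_2+I_3. \tag{24}$$

Since $\eta^{1/4}\log(1/\eta)\le4/e$,

$$H(J)\le\eta\log(2e/\eta)\le4\eta^{3/4}. \tag{25}$$

*The case $J=1$.* The conditional law of the pair is proportional to $P_XP_Y(1-z^3)_+L$. Let $W_1$ be the output of the channel in Lemma 7. By (11), (14), and (4),

$$I_1\le\nu+\sum_i\sigma_i^2+4\ell+7\eta. \tag{26}$$

*The case $J=2$.* Let $R$ be the rectangle of Lemma 9 that contains $(X,Y)$, and let $\Delta$ be its depth. Given $J=2$ and $R$, the law of the pair on $R$ is proportional to $(P_Xs^3)(P_Yt^3)L$. Let $V$ be the output of the channel in Lemma 8 for this rectangle, and let $W_2=(R,V)$. By (11),

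$$\mathbb P\{J=2\}\,I(V;X,Y|R,J=2)\le8\,\mathbb E_0\bigl[z^3\mathbf 1_{z\le1}\bigr]\le8\min\{1,\nu^2\}. \tag{27}$$

To bound the entropy of $R$, give each rectangle of depth $d$ the weight $2^{-2d-1}$. These weights sum to at most one, so

$$H(R|J=2)\le\bigl(2\,\mathbb E[\Delta|J=2]+1\bigr)\log2.$$

Because $L\le2$ on $\{z\le1\}$, Lemma 9 gives

$$\mathbb E[\Delta\,\mathbf 1_{J=2}]\le\sum_{d\ge1}\min\{\eta,2^{1-d}\}\le\eta^{3/4}\sum_{d\ge1}2^{(1-d)/4}\le6.3\,\eta^{3/4}.$$

Combining these two estimates with (27), we obtain

$$I_2\le10\,\eta^{3/4}+8\min\{1,\nu^2\}. \tag{28}$$

*The case $J=3$.* Let $W_3$ be whichever of $X$ and $Y$ has the smaller alphabet. Then $I_3\le\beta\log K$.

Substituting these bounds into (24) and using (23) gives

$$C(X,Y)\le\nu+13\,\ell+21\,\eta^{3/4}+\beta\log K\le\nu+50\,\ell+\beta\log K.\qquad∎$$

## Appendix B: Proofs for Section IV

### B-1. Proof of Lemma 11

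Permutations of $\{1,\dots,n\}$ preserve (16) and act transitively on each alphabet. The marginals are therefore uniform, and the distribution is flat.

Write $q_m(\rho)=1-a\rho+b\rho^m$. Since $(1-1/m)^m\ge1/4$,

$$a=\Bigl(\frac m{m-1}\Bigr)^2\le1+\frac3{m-1},\qquad b=\frac{\rho_0^{-m}}{m-1}\le\frac4{m-1}. \tag{29}$$

Under $P_XP_Y$ the intersection size is hypergeometric, so $\mathbb E_0\rho=0$ and $\mathbb E_0\rho^2=1/(n-1)$. With $\mu\triangleq\mathbb E_0\rho^m\ge0$, we thus have

$$L-1=\frac{-a\rho+b(\rho^m-\mu)}{1+b\mu}. \tag{30}$$

The CDM is the matrix $[(L-1)/N]$. The matrices $[\rho/N]$ and $[\rho^m/N]$ are Gram matrices with unit trace. The all-ones vector is an eigenvector of the latter with eigenvalue $\mu$, so $[(\rho^m-\mu)/N]$ is positive semidefinite with trace $1-\mu$. By the triangle inequality for the nuclear norm,

$$\nu\le a+b\le1+\frac7{m-1}.$$

Similarly, $\mathbb E_0(\rho^m-\mu)^2\le\mathbb E_0\rho^2$, so (29) and (30) give

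$$I(X;Y)\le\mathbb E_0(L-1)^2\le\frac{(a+b)^2}{n-1}\le\frac{64}{n-1}.$$

Finally, $P_{X,Y}(x,y)=0$ whenever $|x\cap y|=n/2-n/(4m)$, which is an integer. By Lemma 10 and $N\ge2^n/(n+1)$, every rectangle $A\times B$ in the support satisfies, for large $n$,

$$\frac{|A||B|}{N^2}\le2(n+1)^2e^{-\kappa_mn}\le2^{-\kappa_mn}\le N^{-\kappa_m}.$$

Since $H(X,Y)=2\log N-I(X;Y)$, Fact 3 gives $C(X,Y)\ge\kappa_m\log N-64/(n-1)$. For large $n$, this is at least $\frac12\kappa_m\log N$. ∎

### B-2. Proof of Proposition 13

Let $\mathcal S$ be the alphabet of (16) with $m=2$, let $L_0$ be the corresponding ratio (3), and let $\kappa\triangleq\kappa_2$. Fix $r\triangleq\lceil2/(\kappa\delta)\rceil$, and set $K\triangleq\lfloor N^{\kappa r}\rfloor$. All limits below are as $n\to\infty$ with $r$ fixed.

By flatness, $L_0(x,y)$ is the inner product of the vectors $(1,f(x))$ and $(1,g(y))$, whose squared norms are at most $9$. Hence, for $\mathbf x,\mathbf y\in\mathcal S^r$,

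$$M(\mathbf x,\mathbf y)\triangleq\prod_{k=1}^rL_0(x_k,y_k)=\langle u(\mathbf x),v(\mathbf y)\rangle,\qquad\|u\|^2,\|v\|^2\le9^r,$$

and $0\le M\le9^r$.

Draw $\mathbf x^1,\dots,\mathbf x^K,\mathbf y^1,\dots,\mathbf y^K$ independently and uniformly from $\mathcal S^r$, and let $M_{ij}\triangleq M(\mathbf x^i,\mathbf y^j)$. The following two properties hold with probability tending to one.

1. *Every row sum and column sum of $[M_{ij}]$ is at least $K/2$.* Given $\mathbf x^i$, the entries of row $i$ are independent with mean $1$, and similarly for columns. By Hoeffding's inequality, the probability of failure is at most $2K\exp\{-K/(2\cdot81^r)\}$.

2. *Every box $A_1\times\cdots\times A_r\subseteq\mathcal S^r$ of density $p$ contains at most $2Kp+Nr$ of the $\mathbf x^i$, and at most that many of the $\mathbf y^j$, counted with multiplicity.* Each count $U$ is binomial, with $\mathbb Ee^U\le e^{2Kp}$. It therefore exceeds the stated bound with probability at most $e^{-Nr}$. There are at most $2^{Nr}$ boxes, so the probability of failure is at most $2(2/e)^{Nr}$.

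Fix a sample with both properties, and let $P_{X,Y}(i,j)\propto M_{ij}$ on $\{1,\dots,K\}^2$.

We first bound the nuclear norm. Let $\Sigma_i$ and $\Sigma'_j$ denote the row and column sums. Then

$$\frac{P_{X,Y}(i,j)}{\sqrt{P_X(i)P_Y(j)}}=\Bigl\langle\frac{u(\mathbf x^i)}{\sqrt{\Sigma_i}},\frac{v(\mathbf y^j)}{\sqrt{\Sigma'_j}}\Bigr\rangle.$$

By the first property, this matrix is a product of two matrices, each of squared Frobenius norm at most $2\cdot9^r$. Its nuclear norm equals $1+\nu$, so $\nu\le2\cdot9^r=e^{O(1/\delta)}$. The same property gives $P_{X,Y}(i,j)\le2\cdot9^r/K^2$, and hence

$$H(X,Y)\ge2\log K-\log(2\cdot9^r). \tag{31}$$

Now let $A\times B$ be a nonempty rectangle in the support. For each $k$, the sets $A_k\triangleq\{x^i_k\colon i\in A\}$ and $B_k\triangleq\{y^j_k\colon j\in B\}$ form a rectangle in the support of $L_0$. By Lemma 11, the densities $p,p'$ of the boxes $\prod_kA_k$ and $\prod_kB_k$ satisfy $pp'\le N^{-\kappa r}\le1/K$. Since $Nr\le K$ for large $n$, the second property gives

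$$|A||B|\le(2Kp+Nr)(2Kp'+Nr)\le4K+4KNr+(Nr)^2\le9KNr. \tag{32}$$

By Fact 3, (31), and (32),

$$C(X,Y)\ge\log K-\log N-\log(18r\cdot9^r)=\Bigl(1-\frac1{\kappa r}-o(1)\Bigr)\log K.$$

Since $1/(\kappa r)\le\delta/2$, the claim follows. ∎

## Appendix C: Proof for Section V

### Proof of Proposition 16

The upper bound is (13). For the lower bound, we use thinning together with *splitting*, in which a symbol is replaced by one of several copies, chosen uniformly with private randomness. Splitting leaves the nonzero singular values unchanged. It cannot decrease $C$, because a variable admissible for the split pair is admissible for the original pair and carries no more information about it.

*The linear term.* Thin the pair of Example 1 with $\alpha=2\lfloor K/2\rfloor/K\ge2/3$, and split each sign into $\lfloor K/2\rfloor$ copies. The erasure symbol is absent if $K$ is even and has probability $1/K$ if $K$ is odd. Both marginals are therefore uniform on $K$ letters. By Lemma 15,

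$$\nu\le\epsilon,\qquad C(X,Y)\ge2\epsilon/9. \tag{33}$$

*The quadratic term.* Let $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant. Let $n$ be the largest multiple of $8$ with $2^n\le\sqrt K$, and consider (16) with $m=2$. By Lemma 11, this pair has $N\le\sqrt K$ letters, nuclear norm at most $8$, and common information at least $c_0\log K$, for an absolute constant $c_0>0$.

Suppose that $\epsilon\ge8/\sqrt K$, and set

$$j\triangleq\Bigl\lfloor\frac{\epsilon K}{8N}\Bigr\rfloor\ge1,\qquad\alpha\triangleq\frac{jN}K\in\Bigl[\frac\epsilon{16},\frac\epsilon8\Bigr].$$

Take the $\alpha$-thinning, split each original symbol into $j$ copies, and split the erasure symbol into $K-jN$ copies. Both marginals are again uniform on $K$ letters. By Lemma 15,

$$\nu\le\epsilon,\qquad C(X,Y)\ge\frac{c_0}{256}\,\epsilon^2\log K. \tag{34}$$

In this range, the better of (33) and (34) gives the lower bound in (17). If instead $K<K_0$ or $\epsilon<8/\sqrt K$, then $\epsilon\log K$ is bounded by an absolute constant, and (33) alone suffices. ∎
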